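# A short Fourier proof of the MISE expansions for low-order deconvolution with small errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The low-order estimator of Carroll and Hall corrects a kernel density estimator for measurement error using only a few moments of the error. Delaigle (2008) gave three expansions of its mean integrated squared error, according to the speed at which the error variance tends to zero. We deduce all three from one exact formula and dominated convergence, under the original smoothness and moment conditions, with one of them removed. The same formula locates the exact optimal bandwidth. Its announced order is correct in the first regime. In the second, it is correct if and only if the highest correction term of the estimator is nonzero. In the third, we prove it under that condition, a sign condition and an integrability condition, and we show that the original assertion is false if any of these is omitted.

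*Key words and phrases:* characteristic function, kernel method, measurement errors, optimal bandwidth, small error asymptotics.

*Running title:* Low-order deconvolution.

## 1 Introduction

We wish to estimate a density $f_X$ from independent and identically distributed observations

$$Y_j=X_j+\sigma Z_j,\qquad X_j\sim f_X,\quad Z_j\sim f_Z,\quad \operatorname{Var}(Z_j)=1,\qquad j=1,\dots,n,$$

where $Z_j$ is independent of $X_j$. The densities $f_X$ and $f_Z$ are fixed, and $0<\sigma=\sigma_n\to0$ as $n\to\infty$. Asymptotics of this kind were used by Fan (1992), developed by Delaigle (2008) and applied to limit distributions by van Es and Gugushvili (2008).

Theorem 3.1 of Delaigle (2008) describes, in this model, the mean integrated squared error (MISE) of the estimator of Carroll and Hall (2004). Its proof, the only one we know, works at a fixed point $x$. It inverts the convolution by recursive Taylor expansions. It then expands the bias in two separate cases, one of which needs twice as many derivatives of $f_Y$ as the order of the kernel, and expands the covariance of every pair of derivative estimators. The integration of the remainders over the line is left to the reader, and the bandwidth is found by optimizing an approximation to the MISE.

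None of these pointwise calculations is needed. The estimator has a polynomial Fourier multiplier, so the main part of its integrated variance is *exactly* $(nh)^{-1}$ times a polynomial in $\sigma/h$, where $h$ is the bandwidth. Its bias splits *exactly* into a smoothing term and an error term, each of which converges in $L^2$ after rescaling, whatever the relative sizes of $h$ and $\sigma$. The three expansions follow by seeing which terms are largest.

The tools are classical. Fourier formulae for the MISE appear in Watson and Leadbetter (1963) and, for deconvolution, in Stefanski and Carroll (1990) and Wand (1998). Treating the bias through the behaviour at the origin of the transform of the kernel goes back at least to Parzen (1962); see also Hjort and Ushakov (1999). Chacón et al. (2007) study the existence and the limit of the exact optimal bandwidth for error-free data. The polynomial form of the multiplier was noticed by Delaigle (2008, sections 3.1 and 3.2), who used it to relate two estimators, but not to prove the theorem.

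Section 2 states the theorem, together with the corrections that its bandwidth assertions require. Section 3 records that the same formula gives the two rate theorems of Delaigle (2008) for a known error density. Section 4 concludes, and the proofs are in the appendix.

## 2 Properties of the low-order estimator

### 2.1 The main theorem

Write $\phi_g(t)=\int e^{itx}g(x)\,dx$ and $R(g)=\int g^2$, and let $\phi_X,\phi_Y,\phi_Z$ denote characteristic functions. We use $a_n\ll b_n$ for $a_n=o(b_n)$, and $a_n\asymp b_n$ when $a_n/b_n$ is eventually bounded away from zero and infinity. Put $\mu_{K,j}=\int x^jK(x)\,dx$ and $\mu_{Z,j}=E(Z^j)$. A kernel $K$ has order $\alpha\ge1$ if its moments up to order $\alpha$ converge absolutely, $\mu_{K,0}=1$, $\mu_{K,j}=0$ for $0<j<\alpha$, and $\mu_{K,\alpha}\ne0$.

The estimator is

$$\widehat f_X(x;h)=\sum_{m=0}^{\alpha}\frac{(-1)^mS_m\sigma^m}{nh^{m+1}}\sum_{j=1}^nK^{(m)}\Big(\frac{x-Y_j}{h}\Big),$$

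where $S_0=1$ and

$$S_m=\sum_{r=1}^m(-1)^r\sum_{\substack{i_1,\dots,i_r\ge1\\ i_1+\dots+i_r=m}}\ \prod_{j=1}^r\frac{\mu_{Z,i_j}}{i_j!}.$$

If $E|Z|^\ell<\infty$, the geometric series in $1-\phi_Z$ shows that

$$1/\phi_Z(s)=\sum_{m=0}^{\ell}S_m(is)^m+o(|s|^\ell)\qquad(s\to0).\tag{2.1}$$

This is the only property of the $S_m$ that the proof uses.

**Condition A**

(A1) $f_X$ has $\alpha$ continuous bounded derivatives and $R(f_X^{(\alpha)})<\infty$;

(A2) $E|Z|^\alpha<\infty$;

(A3) $K$ has order $\alpha$, and its first $\alpha$ derivatives are continuous, bounded and integrable.

**Condition B.** There is a smallest integer $k>\alpha$ with $S_k\ne0$, and (A1) and (A2) hold with $k$ in place of $\alpha$.

Let $M(h)=E\int\{\widehat f_X(x;h)-f_X(x)\}^2dx$. Let $h_{\rm MISE}$ be any minimizer of $M$ over $h>0$; the proof shows that one exists for large $n$. Put

$$h_1=n^{-1/(2\alpha+1)},\qquad h_2=(\sigma^{2\alpha}/n)^{1/(4\alpha+1)},\qquad h_3=(\sigma^{2\alpha-k}/n)^{1/(3\alpha+1)},$$

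$$\tau=n^{-\alpha/(4\alpha k+k-2\alpha^2)},\qquad \rho=(-1)^{\alpha+k+1}\frac{S_k\mu_{K,\alpha}}{\alpha!}\int f_X^{(\alpha)}f_X^{(k)}.$$

**Theorem 2.1.** *Assume Condition A and, in (ii) and (iii), Condition B.*

*(i) Let $\sigma\ll h_1$. For every $h\asymp h_1$,*

$$M(h)=\Big\{\frac{\mu_{K,\alpha}^2}{(\alpha!)^2}R(f_Y^{(\alpha)})h^{2\alpha}+\frac{R(K)}{nh}\Big\}\{1+o(1)\}.\tag{2.2}$$

*Moreover, $h_{\rm MISE}\asymp h_1$.*

*(ii) Let $h_1\ll\sigma\ll\tau$. For every $h\asymp h_2$,*

$$M(h)=\Big\{\frac{\mu_{K,\alpha}^2}{(\alpha!)^2}R(f_Y^{(\alpha)})h^{2\alpha}+\frac{\sigma^{2\alpha}S_\alpha^2R(K^{(\alpha)})}{nh^{2\alpha+1}}\Big\}\{1+o(1)\}.\tag{2.3}$$

*Moreover, $h_{\rm MISE}\asymp h_2$ if and only if $S_\alpha\ne0$.*

*(iii) Let $\sigma\gg\tau$. For every $h\asymp h_3$,*

$$M(h)=\Big\{\sigma^{2k}S_k^2R(f_Y^{(k)})+\frac{\sigma^{2\alpha}S_\alpha^2R(K^{(\alpha)})}{nh^{2\alpha+1}}\Big\}\{1+o(1)\}.\tag{2.4}$$

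*If in addition $S_\alpha\ne0$ and*

$$\int|t|^{3\alpha}|\phi_X(t)|^2dt<\infty,\tag{2.5}$$

*then $h_{\rm MISE}\asymp h_3$ if and only if $\rho>0$.*

The regimes and the expansions are those of Delaigle (2008, Theorem 3.1). In (ii) and (iii), that theorem also assumes that $f_Y$ has $2\alpha$ continuous, uniformly bounded derivatives, which we do not need.

### 2.2 The conditions for the optimal bandwidth

The original theorem asserts that $h_{\rm MISE}\asymp h_j$ in the $j$th regime without mentioning $S_\alpha\ne0$, $\rho>0$ or (2.5).

The first of these conditions is implicit there, since the bandwidth constants given for (ii) and (iii) contain a power of $S_\alpha^2$ as a factor. Condition (2.5) follows from Condition B when $2k\ge3\alpha$, so it always holds for second order kernels. By Fatou's lemma, it also holds if the original assumption on $f_Y$ is read in $L^2$, as $\sup_nR(f_Y^{(2\alpha)})<\infty$. The sign of $\rho$ is a more substantial matter, because for $\rho<0$ extra smoothing cancels part of the bias caused by the errors.

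The next result shows that these qualifications correct the statement and are not limitations of the proof.

**Proposition 2.2.** *In regime (iii), under Conditions A and B, the conclusion $h_{\rm MISE}\asymp h_3$ can fail if any one of $S_\alpha\ne0$, $\rho>0$ and (2.5) is omitted, even when $f_Y$ has $2\alpha$ continuous derivatives bounded uniformly in $x$ and $n$. If $\rho<0$, then (2.4) is also false at $h=h_{\rm MISE}$.*

## 3 Rates when the error density is known

Suppose that $\phi_Z$ is known and has no zeros. The deconvolution kernel density estimator $\tilde f_X(\cdot;h)$ has Fourier transform $\phi_K(ht)\widehat\phi(t)/\phi_Z(\sigma t)$, where $\widehat\phi(t)=n^{-1}\sum_je^{itY_j}$. Let $\mathcal F_{\alpha,C}$ be the class of $\alpha$ times continuously differentiable densities $f$ with $\|f^{(\alpha)}\|_\infty<C$ and $R(f^{(\alpha)})<C$. We consider two conditions, in which all constants are positive:

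(O) $|\phi_Z(s)|\ge d_1|s|^{-\beta}$ for large $|s|$, and $\int|s|^{2\beta}|\phi_K(s)|^2ds<\infty$;

(S) $|\phi_Z(s)|\ge d_1|s|^{\gamma_1}\exp(-d_3|s|^\beta)$ for large $|s|$, and $\phi_K$ vanishes outside $[-1,1]$.

The following result contains Theorems 2.1 and 2.2 of Delaigle (2008). Their original proofs already use Fourier transforms, and we only condense them.

**Theorem 3.1.** *Let $K$ have order $\alpha$ and let $\phi_Z$ have no zeros. Then $\sup_{f_X\in\mathcal F_{\alpha,C}}{\rm MISE}\{\tilde f_X(\cdot;h)\}=O(h^{2\alpha})$ in each of the following cases:*

*(i) (O) or (S) holds, $\sigma=O(h_1)$ and $h\asymp h_1$;*

*(ii) (O) holds, $\sigma\gg h_1$ and $h\asymp(\sigma^{2\beta}/n)^{1/(2\alpha+2\beta+1)}$;*

*(iii) (S) holds, $a=\sigma/h_1\to\infty$ and $h=\sigma\{2d_3/(D\ln a)\}^{1/\beta}$, with $0<D<2\alpha+1$.*

## 4 Conclusion

The three MISE expansions of the low-order estimator are limiting cases of one exact identity. Working with that identity removes the pointwise bias and covariance calculations, together with the extra smoothness they require. It also lets us study the minimizer of the MISE itself. When the error is relatively large, the order of this minimizer depends on whether the two sources of bias reinforce or offset each other.

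## A Proofs of the main results

For functions of the Fourier variable, put $\langle g_1,g_2\rangle=(2\pi)^{-1}\operatorname{Re}\int g_1\overline{g_2}$ and $\|g\|^2=\langle g,g\rangle$. Plancherel's identity then reads $R(g)=\|\phi_g\|^2$. The transform of $g^{(m)}$ is $(-it)^m\phi_g(t)$. The letter $c$ denotes positive constants, not always the same.

**Proof of Theorem 2.1.** Steps 1 to 3 prove the expansions, and Steps 4 and 5 locate $h_{\rm MISE}$. Put $\ell=\alpha$ in regime (i) and $\ell=k$ in the other two. Then $(1+|t|^\ell)\phi_X\in L^2$.

*Step 1: an exact formula.* Let $P(s)=\sum_{m=0}^\alpha S_m(is)^m$. The transform of $\widehat f_X$ is $\phi_K(ht)P(\sigma t)\widehat\phi(t)$. Here $\widehat\phi(t)$ has mean $\phi_Y(t)=\phi_Z(\sigma t)\phi_X(t)$ and variance $(1-|\phi_Y(t)|^2)/n$. Plancherel's identity gives

$$M(h)=\|b\|^2+V(h)-n^{-1}\|b+\phi_X\|^2,\tag{A.1}$$

where

$$b(t)=\{\phi_K(ht)P(\sigma t)\phi_Z(\sigma t)-1\}\phi_X(t),\qquad V(h)=\frac{W(\sigma/h)}{nh},\qquad W(r)=\|\phi_K(\cdot)P(r\,\cdot)\|^2 .$$

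The function $W$ is a polynomial of degree at most $2\alpha$. Its constant term is $R(K)$, and its coefficient of $r^{2\alpha}$ is $S_\alpha^2R(K^{(\alpha)})$. It is positive for every $r$, because $\phi_K(0)P(0)=1$. Hence, with $U(h)=\sigma^{2\alpha}/(nh^{2\alpha+1})$,

$$V(h)\ge c/(nh)\ \text{ always},\qquad V(h)\ge c\,U(h)\ \text{ if }S_\alpha\ne0.\tag{A.2}$$

*Step 2: the bias.* Define $p$ and $q$ by

$$\phi_K(s)=1+s^\alpha p(s),\qquad P(s)\phi_Z(s)=1+s^\ell q(s).$$

Since $K$ has order $\alpha$, the function $p$ extends continuously to the origin, with $p(0)=i^\alpha\mu_{K,\alpha}/\alpha!$. Multiplying (2.1) by $\phi_Z$ shows that $q$ does too, with $q(0)=0$ if $\ell=\alpha$ and $q(0)=-i^kS_k$ if $\ell=k$. Both functions are bounded, because $\phi_K$ and $\phi_Z$ are bounded and $\deg P\le\ell$.

The identity $xy-1=(x-1)+x(y-1)$ now gives

$$b=h^\alpha u_n+\sigma^\ell v_n,\qquad u_n=p(ht)\,t^\alpha\phi_X(t),\qquad v_n=\phi_K(ht)\,q(\sigma t)\,t^\ell\phi_X(t).$$

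As $h^\alpha u_n=\{\phi_K(ht)-1\}\phi_X$, we have $|b|\le c(1+|t|^\ell)|\phi_X|$. The last term of (A.1) is therefore $O(n^{-1})$, uniformly in $h$. By (A.2) and dominated convergence, along *every* sequence $h\to0$,

$$M(h)=\|h^\alpha u_n+\sigma^\ell v_n\|^2+V(h)\{1+o(1)\},\qquad u_n\to u,\quad v_n\to v\ \text{ in }L^2,\tag{A.3}$$

where $u=p(0)t^\alpha\phi_X$ and $v=q(0)t^\ell\phi_X$.

Here $\|u\|^2=\mu_{K,\alpha}^2R(f_X^{(\alpha)})/(\alpha!)^2>0$. When $\ell=k$, we also have $\|v\|^2=S_k^2R(f_X^{(k)})>0$ and $\langle u,v\rangle=\rho$. In the two norms, $f_X$ may be replaced by $f_Y$ at the cost of a factor $1+o(1)$, since $R(f_Y^{(m)})=\|\phi_Z(\sigma t)t^m\phi_X\|^2\to R(f_X^{(m)})$ for $m\le\ell$.

*Step 3: the three regimes.* The bandwidths solve

$$1/(nh_1)=h_1^{2\alpha},\qquad U(h_2)=h_2^{2\alpha},\qquad U(h_3)=h_3^\alpha\sigma^k,\tag{A.4}$$

and substitution gives

$$\Big(\frac{h_2}{\sigma}\Big)^{4\alpha+1}=\Big(\frac{h_1}{\sigma}\Big)^{2\alpha+1},\qquad \Big(\frac{h_3}{h_2}\Big)^{3\alpha+1}=\frac{h_2^\alpha}{\sigma^k}=\Big(\frac\tau\sigma\Big)^{(4\alpha k+k-2\alpha^2)/(4\alpha+1)}.$$

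For $h\asymp h_j$ in the $j$th regime, we thus have $h\to0$ and the following orders.

| Regime | Relative sizes | $b$, in $L^2$ | $V(h)$ |
|---|---|---|---|
| (i) | $\sigma\ll h$ | $h^\alpha\{u+o(1)\}$ | $\{R(K)+o(1)\}/(nh)$ |
| (ii) | $\sigma^k\ll h^\alpha\ll\sigma^\alpha$ | $h^\alpha\{u+o(1)\}$ | $\{S_\alpha^2R(K^{(\alpha)})+o(1)\}U(h)$ |
| (iii) | $h^\alpha\ll\sigma^k\ll\sigma^\alpha$ | $\sigma^k\{v+o(1)\}$ | $\{S_\alpha^2R(K^{(\alpha)})+o(1)\}U(h)$ |

In the last two rows $U(h)=O(\|b\|^2)$ by (A.4), so the remainder $o\{U(h)\}$ is negligible even if $S_\alpha=0$. Inserting the rows in (A.3) proves (2.2), (2.3) and (2.4).

*Step 4: the minimizer, and its order in (i) and (ii).* Suppose that $h\to h_0\in(0,\infty]$ along a subsequence. Then $b(t)\to\{\phi_K(h_0t)-1\}\phi_X(t)$ for $t\ne0$, where $\phi_K(\pm\infty)=0$. This limit is nonzero for small $t\ne0$, because $p(0)\ne0$. By Fatou's lemma, $\liminf_n\inf_{h\ge\epsilon}M(h)>0$ for each $\epsilon>0$, whereas $M(h_j)\to0$ in the $j$th regime. For fixed $n$, the function $M$ is continuous and tends to infinity as $h\to0$. So, in all three regimes, a minimizer $h_*=h_{\rm MISE}$ exists for large $n$, and $h_*\to0$.

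In regime $j=1$ or $2$, we have $M(h_*)\le M(h_j)=O(h_j^{2\alpha})$. Both terms of (A.3) are therefore $O(h_j^{2\alpha})$ at $h_*$. Since $\sigma^\ell\ll h_j^\alpha$, the first term gives $h_*=O(h_j)$. By (A.2) and (A.4), the second gives $h_j=O(h_*)$, provided that $S_\alpha\ne0$ when $j=2$. If $S_\alpha=0$ in (ii), then (2.3) shows that every $h\asymp h_2$ is eventually beaten by $h/2$.

*Step 5: its order in (iii).* Here the leading term of $M$ does not depend on $h$, so we subtract it. Put $B(t)=(\sigma t)^kq(\sigma t)\phi_X(t)$, which is free of $h$, and $\Delta(h)=\|\phi_K(h\,\cdot)B\|^2-\|B\|^2$. Expanding the square in (A.3) gives, along every sequence $h\to0$,

$$M(h)-\|B\|^2=\{\|u\|^2+o(1)\}h^{2\alpha}+\{2\rho+o(1)\}h^\alpha\sigma^k+\{1+o(1)\}V(h)+\Delta(h).\tag{A.5}$$

Since $\big||\phi_K(s)|^2-1\big|\le c|s|^\alpha$,

$$|\Delta(h)|\le c\,h^\alpha\sigma^k\int g(\sigma t)\,|t|^{\alpha+k}|\phi_X(t)|^2dt,\qquad g(s)=|s|^k|q(s)|^2 .$$

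The function $g$ is continuous and vanishes at zero. It is $O(|s|^{2\alpha-k})$ at infinity, because $\deg P\le\alpha$. The integrand is thus at most $c(1+|t|)^{\max(\alpha+k,3\alpha)}|\phi_X(t)|^2$. Under (2.5), dominated convergence gives $\Delta(h)=o(h^\alpha\sigma^k)$.

Assume (2.5) and $S_\alpha\ne0$. If $\rho>0$, the right side of (A.5) is of exact order $h^{2\alpha}+h^\alpha\sigma^k+V(h)$. It is $O(h_3^\alpha\sigma^k)$ at $h_3$, and hence also at $h_*$. The second summand gives $h_*=O(h_3)$. The third gives $h_3=O(h_*)$, by (A.2) and (A.4).

If $\rho\le0$ and $h\asymp h_3$, then $V(h)\asymp h^\alpha\sigma^k\gg h^{2\alpha}$, and

$$M(2h)-M(h)=2\rho(2^\alpha-1)h^\alpha\sigma^k-\{1-2^{-2\alpha-1}+o(1)\}V(h).$$

This is eventually negative, so $h$ is not a minimizer. □

**Proof of Proposition 2.2.** In the first two examples, take $f_X$ normal, so that all the smoothness conditions hold.

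*The sign of $\rho$.* Let $K$ be the standard normal density, and let $Z$ be a standardized Student variable with five degrees of freedom, so that $\mu_{Z,4}=9$. Then $\alpha=2$, $S_2=-1/2$, $k=4$ and $S_4=1/4-\mu_{Z,4}/24<0$. Hence $\rho=S_4R(f_X''')/2<0$, and Theorem 2.1 (iii) shows that $h_{\rm MISE}\asymp h_3$ fails.

Whenever $\rho<0$, we may choose $h^\alpha=-\rho\sigma^k/\|u\|^2$. Then $h_2\ll h\ll\sigma$, so $V(h)=O\{U(h)\}=o(\sigma^{2k})$. By (A.3),

$$M(h_{\rm MISE})\le M(h)=\sigma^{2k}\{\|v\|^2-\rho^2/\|u\|^2+o(1)\}.$$

The right side of (2.4) is at least $\sigma^{2k}\{\|v\|^2+o(1)\}$ at any bandwidth, so (2.4) fails at $h_{\rm MISE}$.

*The condition $S_\alpha\ne0$.* Take $\alpha=4$ and $Z$ symmetric, with $\mu_{Z,4}=6$ and finite $\mu_{Z,6}\ne90$. Then $S_4=0$ and $k=6$. Choose the sign of $\mu_{K,4}$ so that $\rho>0$. For $h\asymp h_3$, the right side of (A.5) is $\{2\rho+o(1)\}h^4\sigma^6$, so $h$ is eventually beaten by $h/2$.

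*Condition (2.5).* Take $\phi_K(s)=\exp(-s^8)$. Let $Z$ be a product of two independent standard normal variables, so that $\phi_Z(s)=(1+s^2)^{-1/2}$. Then $\alpha=8$, $S_8=-5/128$, $k=10$, $p(0)=-1$ and $q(0)=-7/256$, whence $\rho>0$. Let

$$f_X(x)=c_0\,y^{-16}(2+\cos\theta),\qquad y=(1+x^2)^{1/20},\quad\theta=y^{11},$$

where $c_0$ is the normalizing constant. As $|x|\to\infty$, we have $|\theta'|\asymp y\asymp|x|^{1/10}$ and, for $j\ge1$,

$$f_X^{(j)}(x)=c_0\,y^{-16}(\theta')^j\cos(\theta+j\pi/2)+O(y^{j-27}).$$

Thus $f_X$ has $16$ continuous bounded derivatives, and $f_Y$ inherits the same bounds. Also $f_X^{(10)}\in L^2$, but $f_X^{(11)}\notin L^2$. Since $|P(s)\phi_Z(s)-1|\asymp|s|^7$ at infinity, it follows that $\int t^8|B(t)|^2dt=\infty$ for each $\sigma>0$. For fixed $\sigma$, Fatou's lemma gives

$$\frac{\Delta(h)-\Delta(2h)}{h^8}=\frac1{2\pi}\int\frac{e^{-2(ht)^8}-e^{-2(2ht)^8}}{h^8}\,|B(t)|^2dt\to\infty\qquad(h\to0).$$

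This ratio therefore exceeds $1$ for all $h$ below some $\eta(\sigma)>0$. Let $\sigma_n$ decrease to zero in steps, so slowly that $\sigma_n\gg\tau$ and eventually $\eta(\sigma_n)\ge n^{-1/26}$. Every $h\asymp h_3$ is $o(n^{-1/26})$. Formula (A.5), which does not use (2.5), then gives $M(h)-M(2h)\ge h^8-O(h^8\sigma^{10})>0$ for large $n$. □

**Proof of Theorem 3.1.** Formula (A.1) holds with $1/\phi_Z$ in place of $P$, and now $b=h^\alpha u_n$. Put $r=\sigma/h$. Uniformly over $\mathcal F_{\alpha,C}$,

$${\rm MISE}\{\tilde f_X(\cdot;h)\}\le h^{2\alpha}\{c+W(r)(h_1/h)^{2\alpha+1}\}.$$

Since $1/\phi_Z$ is bounded on compact sets, $W(r)\le c(1+r^{2\beta})$ under (O), and $W(r)\le c\exp(2d_3r^\beta)$ under (S).

In case (i), both $r$ and $h_1/h$ are bounded. In case (ii), $h_1\ll h$ and $r^{2\beta}(h_1/h)^{2\alpha+1}\asymp1$. In case (iii), $W(r)\le ca^D$ and $h_1/h=r/a$, with $r\asymp(\ln a)^{1/\beta}$, so $W(r)(h_1/h)^{2\alpha+1}\to0$. The expression in braces is bounded in each case. □
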